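\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}}
\newcommand{\REFF}{\mathcal{R}_{\mathrm{EFF}}}

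\title{Polynomial-Time Lossy Coding of General Correlated Sources from Marginal Oracles:\\
A Square-Root Law That Is Sharp for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes built from constrained-random number generators attain the multiterminal rate-distortion region of general correlated sources. This paper studies the rate needed to make such codes efficient, when each terminal has an oracle for the marginals of its own conditional distribution of the auxiliary words. Fix independent test channels whose outputs are words over $q=2^{\ell}$ letters. For any sources and any network, a polynomial-time oracle code exists once each information-spectrum rate $R$ is replaced by
\[
\Phi_\ell(R)=\inf_{u\ge0}\,[\,uR+\ell/m(u)\,]\le\sqrt{2R\ell},
\]
where $m$ is the renewal function of the uniform distribution. Conversely, for $q\ge4$ and $R>3$ there is a Wyner--Ziv problem with a block distortion measure for which rate $R$ is achievable, but every decoder with subexponentially many oracle calls needs rate $\Phi_\ell(R-3)-3$. Thus $\Phi_\ell$ is the exact worst-case rate to first order as $q\to\infty$ with $R/\ell$ fixed. No rate is lost when there is one decoder and all partial self-informations concentrate.
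\end{abstract}

\section{Introduction}

This paper asks how much rate must be given up to make optimal lossy codes for general correlated sources run in polynomial time.

The setting is the unified model of Muramatsu \cite{M24}. Several encoders observe correlated sources. Each of several decoders receives some of the codewords and its own side information, and must meet distortion limits. The sources need not be stationary or ergodic, and distortion may be any function of whole blocks. One type of code is shown in \cite{M24} to be optimal throughout this model. An encoder samples an auxiliary word from a test channel, conditioned on a hash value. A decoder samples from its posterior, conditioned on the hash values that it knows. These samplers are the constrained-random number generators. Sum-product approximations to them have been proposed for memoryless sources \cite{M14,MM18}, but these works give no efficient implementation for general sources.

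A general source has no finite description, so the question requires a model of access. We let each terminal ask for the probability, given its observation, that specified positions of the auxiliary words carry specified symbols. The sum-product algorithm computes these marginals for tree-structured models, and masked generative models are trained to approximate them. The oracle knows nothing about the code.

Lossy coding with decoder side information originates with Wyner and Ziv \cite{WZ76}. Information-spectrum formulas \cite{HAN} were obtained for one decoder in \cite{IM02} and for many decoders in \cite{MU12}. Efficient codes are known under structural assumptions. Examples are polar codes for memoryless lossy problems \cite{KU10} and for mixing processes \cite{ST19}. For arbitrary data, Bauwens and Zimand \cite{BZ19} give lossless distributed compression in polynomial time, but their decompression is not efficient. Limits on efficient coding for samplable distributions are studied in \cite{W04,Y14}. The model there does not supply marginals.

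Several ingredients of our code are borrowed. Interleaving followed by multistage decoding was used for channels with memory in \cite{SPS07}. We also use concatenation \cite{F66}, monotone chain rules \cite{A12}, and sampling in short blocks with shared randomness \cite{HPH19}. The fact that revealing random coordinates decorrelates the others is the pinning lemma \cite{M08,RT12}. It was applied to marginal oracles in \cite{AGR24}. The mean entropy profile along a random order is central to \cite{LZ25,CCL25}, and we need a version for individual realizations. Our hard source is a hierarchy of random codes in the spirit of \cite{D85}. The sharp threshold of a single random code under revealed coordinates is used for a different purpose in \cite{CW26}.

The results are as follows.
\begin{itemize}
\item For every network of \cite{M24} and every choice of independent $q$-ary test channels, a polynomial-time oracle code achieves the rates $\Phi_\ell(R_i)$ whenever the rates $R_i$ satisfy the information-spectrum conditions of \cite{M24}. The function $\Phi_\ell$ does not depend on the sources or the network.
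\item For large alphabets this function is optimal to first order, already with one encoder and one decoder. The lower bound allows an unrestricted encoder, exact real-valued oracle answers, and subexponentially many queries. For $1\ll R\ll\ell$ the worst-case rate is $(1+o(1))\sqrt{2R\ell}$.
\item For one decoder, under a concentration assumption, the rates $R_i$ themselves are achieved in polynomial time.
\end{itemize}

The scope of these statements is limited in three ways. Running times are relative to the oracles and exclude the final reproduction maps. The lower bound is a query bound, and its source has an exponentially long description and a distortion measure that is not additive. Finally, the lower bound loses a few bits, so the optimal rate for a fixed small alphabet remains open.

Section \ref{sec:def} fixes notation and Section \ref{sec:main} states the main theorems. Section \ref{sec:rev} specializes them. The converse is proved in Section \ref{sec:conv}. The code is described in Section \ref{sec:code} and analyzed in Sections \ref{sec:pcode} and \ref{sec:ach}. Four lemmas are collected in the appendices.

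\section{Definitions and Notations}
\label{sec:def}

Let $\W$ be an alphabet of size $q\ge2$, and let $\ell\equiv\log_2q$. Information is measured in bits, except in Sections \ref{sec:code}--\ref{sec:ach} and Appendix \ref{app:exp}, where logarithms have base $q$. We write $x^+\equiv\max\{x,0\}$ and $v_{\A}\equiv\{v_i\}_{i\in\A}$. The indicator of a statement is $\chi(\cdot)$.

For random sequences, $A_n\lesssim B_n$ means that $\Pr(A_n>B_n+\eta)\to0$ for every $\eta>0$. A general source is any sequence $\WW=\{W^n\}_{n\ge1}$ of random variables. The spectral entropy rates $\uH(\WW|\YY)$ and $\oH(\WW|\YY)$ are the largest and the smallest constants, respectively, such that
\[
\uH(\WW|\YY)\lesssim-\frac1n\log\mu_{W^n|Y^n}(W^n|Y^n)\lesssim\oH(\WW|\YY).
\]
The superscript $n$ is often omitted.

A \emph{cube} is the set of words that carry prescribed symbols at prescribed positions. Each prescription is called a \emph{pin}. The \emph{marginal oracle} of a distribution takes a cube and returns its probability.

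Let $m(u)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $u$. Thus $m(u)=0$ for $u<0$, and
\begin{equation}
m(u)=1+\int_{u-1}^um(s)\,ds\qquad(u\ge0).
\label{eq:renewal}
\end{equation}
On $[0,\infty)$ this function is continuous and strictly increasing, and $m(u)=e^u$ on $[0,1]$. For $R\ge0$ define
\begin{equation}
\Phi_\ell(R)\equiv\inf_{u\ge0}\left[uR+\frac{\ell}{m(u)}\right]=\ell\,\Phi_1(R/\ell).
\label{eq:Phi}
\end{equation}
Wald's identity gives $2u<m(u)\le2u+2$, and hence
\begin{equation}
\sqrt{2R\ell}-R\le\Phi_\ell(R)\le\sqrt{2R\ell}.
\label{eq:sqrt}
\end{equation}
The function $\Phi_\ell$ is concave and continuous.

\section{Efficient Codes for the Unified Source Coding Problem}
\label{sec:main}

Let $\I$ and $\J$ be finite sets of encoders and decoders. Encoder $i$ observes $X_i^n$. Decoder $j$ observes $Y_j^n$ and the codewords of the encoders in $\I_j\subset\I$. It produces the reproductions indexed by $\K_j$, where the sets $\K_j$ partition a finite set $\K$. Sources and side information take values in arbitrary standard Borel spaces. Reproduction $k$ has distortion $d_k^{(n)}(X^n_\I,Y^n_\J,Z^n_k)$.

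We fix test channels $\mu_{W_i^n|X_i^n}$ with outputs in $\W^n$. They act independently, so that
\begin{equation}
(W_{\I\setminus\{i\}},X_{\I\setminus\{i\}},Y_\J)\leftrightarrow X_i\leftrightarrow W_i
\label{eq:markov}
\end{equation}
is a Markov chain for each $i$. We also fix reproduction maps $Z_k=\zeta_k(W_{\I_j},Y_j)$ for $k\in\K_j$.

\subsection{Operational Definition}

\begin{df}
In an \emph{oracle code}, encoder $i$ computes a codeword in $\M_i^{(n)}$ from calls to the marginal oracle of $\mu_{W_i|X_i}(\cdot|X_i)$. Decoder $j$ computes $\widehat W_{\I_j}$ from its codewords and calls to the marginal oracle of $\mu_{W_{\I_j}|Y_j}(\cdot|Y_j)$. Its reproductions are $\widehat Z_k=\zeta_k(\widehat W_{\I_j},Y_j)$. The terminals may use shared randomness and a table of size polynomial in $n$.

The code is \emph{efficient} if the codewords and the words $\widehat W_{\I_j}$ are computed in time polynomial in $n$. An oracle call, a uniform random number, and an arithmetic operation or logarithm each have unit cost. A sequence of codes \emph{achieves} $(R_\I,D_\K)$ if
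\[
\limsup_{n\to\infty}\frac1n\log|\M_i^{(n)}|\le R_i
\quad\text{and}\quad
d_k^{(n)}(X_\I,Y_\J,\widehat Z_k)\lesssim D_k
\]
for all $i$ and $k$. Let $\REFF(\WW_\I,\ZZ_\K)$ be the closure of the set of pairs achieved by efficient oracle codes.
\end{df}

\subsection{Information-Theoretical Definition}

\begin{df}[{\cite[Definition 2]{M24}}]
Let $\RIT(\WW_\I,\ZZ_\K)$ be the set of nonnegative $(R_\I,D_\K)$ such that $d_k^{(n)}(X_\I,Y_\J,Z_k)\lesssim D_k$ for all $k$, and
\begin{equation}
\sum_{i\in\A}\left[R_i+\uH(\WW_i|\XX_i)\right]\ge\oH(\WW_\A|\WW_{\I_j\setminus\A},\YY_j)
\label{eq:IT}
\end{equation}
for all $j\in\J$ and all non-empty $\A\subset\I_j$.
\end{df}

By \cite[Theorem 1]{M24}, the union of these regions over all auxiliary sources is the rate-distortion region when computation is unrestricted.

\subsection{Main Theorems}

\begin{thm}
\label{thm:ach}
If $(R_\I,D_\K)\in\RIT(\WW_\I,\ZZ_\K)$, then
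\[
\left(\{\Phi_\ell(R_i)\}_{i\in\I},D_\K\right)\in\REFF(\WW_\I,\ZZ_\K).
\]
\end{thm}

\begin{thm}
\label{thm:conv}
Let $q\ge4$ and $R>3$. There is a problem with one encoder, one decoder, $Z=W$, and a $\{0,1\}$-valued block distortion, such that $(R,0)\in\RIT(\WW,\ZZ)$ and the following holds. For every
\[
R'<\Phi_\ell(R-3)-3
\]
there is $c>0$ such that no sequence of oracle codes whose decoder makes at most $2^{cn}$ oracle calls achieves $(R',0)$. This remains true if the encoder is an arbitrary function of $X^n$ and the decoder has unlimited time.
\end{thm}

Theorem \ref{thm:conv} is proved in Section \ref{sec:conv}, and Theorem \ref{thm:ach} in Sections \ref{sec:code}--\ref{sec:ach}.

Consider all problems with one encoder, one decoder, auxiliary alphabet size $q$, and $(R,D)\in\RIT$. Let $R_q^*(R)$ be the supremum, over these problems, of $\inf\{R':(R',D)\in\REFF\}$.

\begin{cor}
For $q\ge4$ and $R>3$,
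\[
\Phi_\ell(R-3)-3\le R^*_q(R)\le\Phi_\ell(R).
\]
In particular, $R^*_q(x\ell)/\ell\to\Phi_1(x)$ as $q\to\infty$, for each $x>0$. Also, $R_q^*(R)/\sqrt{2R\ell}\to1$ if $R\to\infty$ and $R/\ell\to0$.
\end{cor}
\begin{IEEEproof}
Combine the two theorems with the continuity of $\Phi_1$ and with (\ref{eq:sqrt}).
\end{IEEEproof}

\section{Side Information at Decoders and Distributed Source Coding Revisited}
\label{sec:rev}

\subsection{Source Coding with Side Information at Decoders}

\begin{example}
With one encoder, (\ref{eq:IT}) reads $R\ge\max_j\oH(\WW|\YY_j)-\uH(\WW|\XX)$. The rate $\Phi_\ell(R)$ suffices for any fixed number of decoders. The penalty can be arbitrarily large with a single decoder: some problems with $R=4$ bits need $\sqrt{2\ell}-4$ bits. For these problems and large $\ell$, no choice of hash functions gives a reliable code of rate near $4$ whose decoding generator can be run with subexponentially many marginals.
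\end{example}

\begin{example}
Appendix \ref{app:var} shows that $\Phi_1(x)=x\ln(e/x)$ on $[1/e,1]$ and $\Phi_1(x)=x+1/e$ on $[(e-1)/e^2,1/e]$. For smaller $x$ the curve is
\[
x=\frac{m(u)-m(u-1)}{m(u)^2},\qquad\Phi_1(x)=ux+\frac1{m(u)},\qquad u\ge1.
\]
The square root at small $x$ is caused by the randomness of the test channel. If $W$ is a function of $X$, the numbers $g_{i,l}$ in (\ref{eq:level}) below vanish, and the code loses only a factor logarithmic in $1/x$.
\end{example}

\subsection{Distributed Source Coding}

Suppose that there is one decoder and that it receives all codewords. For $S\subset\I\times\{1,\dots,n\}$, let $W_S$ denote the symbols at the positions in $S$.

\begin{thm}
\label{thm:conc}
With one decoder, assume that
\begin{equation}
\max_S\ \EE\left|-\log\mu_{W_S|Y}(W_S|Y)-H(W_S|Y)\right|=o(n).
\label{eq:conc}
\end{equation}
Then $\RIT(\WW_\I,\ZZ_\K)\subset\REFF(\WW_\I,\ZZ_\K)$.
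\end{thm}

The proof is in Section \ref{sec:ach}. Condition (\ref{eq:conc}) holds, for instance, if $(W_\I^n,Y^n)$ consists of independent segments of maximum length $o(n)$, because the variances are then $o(n^2)$. The dependence inside a segment may be arbitrary.

\section{Proof of Converse}
\label{sec:conv}

The source will be a random tree of shrinking boxes, and the decoder must output a leaf. The decoder's side information determines the tree down to a level $k$, which the encoder does not know. Below that level the tree is hidden among exponentially many decoys. We show that the decoder cannot detect the true tree until it guesses a query with many pins that meets a true box of level $k+1$. The codeword must make such a guess possible for every $k$, and the costs of the levels add up.

Put $r\equiv R-3$ and $h\equiv\lfloor\log_2(q-2)\rfloor$, so that $h\ge1$ and $h\ge\ell-2$. Take an optimal pair $(g,\rho)$ in Lemma \ref{lem:var} of Appendix \ref{app:var}, with budget $r/h$. For $0\le k<h$ define
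\[
a_k\equiv h\int_{1-(k+1)/h}^{1-k/h}g(x)\,dx,\qquad t_k\equiv\rho(1-k/h).
\]
Then $0\le a_0\le\dots\le a_{h-1}\le1$. Jensen's inequality and (\ref{eq:budget}) give
\begin{equation}
\sum_{j=k}^{h-1}(t_k-a_j)^+\le r.
\label{eq:tk}
\end{equation}
Since $\rho$ is monotone with values in $[0,1]$, and since $m(u)\ge1$ in (\ref{eq:Phi}),
\begin{equation}
\sum_{k=0}^{h-1}(t_k-a_k)\ge\Phi_h(r)-1\ge\Phi_\ell(r)-3.
\label{eq:area}
\end{equation}

\subsection{The Random Tree}

Choose disjoint sets $\Sigma,\Gamma\subset\W$ with $|\Sigma|=2^h$ and $|\Gamma|=2$. The symbols in $\Sigma$ are \emph{proper} and those in $\Gamma$ are \emph{null}. Other symbols will have probability zero, so we ignore queries that use them. A cube is proper if all its pins are proper. The \emph{proper part} of a cube is obtained by deleting its null pins.

Each node of level $k\in\{0,\dots,h\}$ carries a box $\Sigma_1\times\dots\times\Sigma_n\subset\Sigma^n$ with all $|\Sigma_t|=2^{h-k}$. The root carries $\Sigma^n$. A node of level $k<h$ has $N_k\equiv\lceil2^{a_kn}\rceil$ children. Each child keeps a uniformly random half of each side of its parent's box, and all these choices are independent. The leaves carry single words.

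For a tree $x$, let $x_{\le k}$ be its levels $0,\dots,k$. Let $P_x$ be the distribution of the word at a uniformly chosen leaf. Let $\lambda_k$ be the average of the uniform distributions on the boxes of level $k$. It depends only on $x_{\le k}$.

Call a node of level $k<h$ \emph{regular} if, for every $s$, each proper cube with $s$ pins meets at most $n^2\max\{1,N_k2^{-s}\}$ of its children. If the cube meets the parent, the number of children it meets is binomial with parameters $N_k$ and $2^{-s}$. So the bound fails with probability at most $(e/n^2)^{n^2}$. There are only $2^{O(n)}$ nodes and cubes. Hence, with probability $1-o(1)$, all nodes are regular, and we then call the tree regular.

\begin{lem}
\label{lem:tree}
Let $A$ be a proper cube with $s$ pins.
\begin{enumerate}
\item Let $k\le h$. If all nodes of levels $j<k$ are regular and $s\ge a_jn$ for all $j<k$, then $A$ meets at most $(2n^2)^h$ nodes of level $k$.
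\item Let $k<h$. If $x$ is regular and $s\le t_kn$, then $P_x(A)\le n^{2h}2^{rn}\lambda_k(A)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In the first case $N_j2^{-s}\le2$, so the count grows by a factor of at most $2n^2$ per level.

For the second, take a node of level $k$ that meets $A$. The uniform distribution on its box gives $A$ the probability $2^{-(h-k)s}$. The fraction of its leaves that lie in $A$ is at most
\[
\prod_{j=k}^{h-1}n^2\max\{N_j^{-1},2^{-s}\}\le n^{2h}\,2^{-(h-k)s}\,2^{\sum_{j\ge k}(s-a_jn)^+}.
\]
Apply (\ref{eq:tk}) and average over the nodes of level $k$.
\end{IEEEproof}

\subsection{The Source}

Let $K\equiv\lceil2^{(r+3)n}\rceil$. The side information $Y$ consists of:
\begin{itemize}
\item a level $k$, uniform on $\{0,\dots,h-1\}$;
\item random trees $x_1,\dots,x_K$ that share their levels $0,\dots,k$ and are continued independently below level $k$;
\item independent standard normal variables $\xi_w$, for $w\in(\Sigma\cup\Gamma)^n$.
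\end{itemize}
Let $[w]$ be the proper part of the cube $\{w\}$. Define a measure $\Xi$ by
\[
\Xi(\{w\})\equiv4^{-n}\lambda_k([w])\,(1+\xi_w/n),
\]
where the last factor is clipped to $[0,2]$. Since $\sum_w\lambda_k([w])=3^n$, its total mass $|\Xi|$ is at most $2(3/4)^n$. The purpose of $\Xi$ is to prevent exact arithmetic from revealing the true tree.

Given $Y$, we generate $(X,W)$ as follows. With probability $1/(1+|\Xi|)$, the source $X$ is a uniformly chosen one of the $K$ trees, and $W\sim P_X$. Otherwise $X$ is the distribution $\Xi/|\Xi|$, and $W$ is drawn from it. Then $Y\leftrightarrow X\leftrightarrow W$, and $\mu_{W|Y}$ is proportional to
\begin{equation}
Q\equiv\frac1K\sum_{\theta=1}^KP_{x_\theta}+\Xi.
\label{eq:Q}
\end{equation}
The distortion is $0$ if $X$ is a tree and $Z$ is the word at one of its leaves. Otherwise it is $1$.

With probability $1-o(1)$, the word $W$ lies in a set of at most $K\prod_jN_j$ words determined by $Y$. Hence $\oH(\WW|\YY)\le r+3+\sum_ja_j$. By Lemma \ref{lem:tree} with $s=n$, a word occurs at no more than $(2n^2)^h$ leaves of a regular tree. Hence $\uH(\WW|\XX)\ge\sum_ja_j$. It follows that $(R,0)\in\RIT(\WW,\ZZ)$.

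\subsection{The Decoder Cannot Detect the True Tree}

Fix $0<\e\le1/(4\log_2(2q))$, and put $T\equiv2^{\e n}$ and $c\equiv\e/2$. Consider codes that make at most $2^{cn}$ decoder calls and have distortion $0$ with probability $1-o(1)$. By averaging, we may fix their randomness. Let $M$ be the codeword, which is a function of $X$.

We strengthen the decoder by telling it $k$ and answering each query $A$ with $Q(A)$. One extra query gives the normalization. We also let it query its own output at the end. For large $n$ it makes at most $T$ queries.

At a cost of $o(1)$ in probability, we may suppose that $X$ is always a tree and that there is no clipping. Then $X$ is independent of $k$. Given $(X,k)$, the other $K-1$ trees are independent continuations of $X_{\le k}$.

Call a query a \emph{hit} if its proper part has at least $(t_k-\e)n$ pins and meets a node of $X$ of level $k+1$. A successful decoder makes a hit, at the latest with its last query. The \emph{null run} is the run of the decoder with the term $P_X/K$ removed from (\ref{eq:Q}).

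\begin{lem}
\label{lem:mask}
Fix $k$, a regular tree $X$, the other trees, and the codeword. The probabilities, over $\xi$, of a hit in the true run and in the null run differ by at most $n^{2h+1}2^{-n/4}$.
\end{lem}
\begin{IEEEproof}
Up to a fixed constant, the null answer to $A$ is $\langle u_A,\xi\rangle$, where
\[
u_A(w)\equiv\chi(w\in A)\,4^{-n}\lambda_k([w])/n.
\]
The true answer exceeds it by $P_X(A)/K$. Take any family of at most $T$ queries, none of which is a hit. By Lemma \ref{lem:gauss} in Appendix \ref{app:gauss}, it suffices to find a vector $\alpha$ with $\|\alpha\|_2\le n^{2h+1}2^{-n/4}$ and $\langle u_A,\alpha\rangle=P_X(A)/K$ throughout the family.

Say that a query \emph{fits} $z\in\Gamma^n$ if all its null pins agree with $z$. A query with more than $\e n$ null pins fits a uniformly random $z$ with probability less than $1/T$. So we can fix $z$ such that every fitting query of the family has at most $\e n$ null pins.

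Let $\B$ be the set of proper cubes obtained from a fitting query by deleting each null pin or changing it to a proper pin. Then $|\B|\le Tq^{\e n}\le2^{n/4}$. We claim that
\begin{equation}
P_X(B)\le n^{2h}2^{rn}\lambda_k(B)\qquad(B\in\B).
\label{eq:ratio}
\end{equation}
If the proper part of the original query has at least $(t_k-\e)n$ pins, it meets no node of level $k+1$, because the query is not a hit. Then $P_X(B)=0$. Otherwise $B$ has at most $t_kn$ pins, and Lemma \ref{lem:tree} applies.

For a proper cube $B$ that pins the symbols $v$ on the set $S$, define the signed measure
\[
\sigma_B\equiv\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\delta_{w(S')},
\]
where $\delta_w$ is the unit mass at $w$, and $w(S')$ equals $v$ on $S'$ and $z$ elsewhere. By inclusion and exclusion, $\sigma_B(B')=\chi(B'=B)$ for every proper cube $B'$. Put $\sigma\equiv\sum_{B\in\B}P_X(B)\sigma_B$. Then $\sigma$ and $P_X$ agree on $\B$.

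Both measures are supported on $\prod_t(\Sigma\cup\{z_t\})$, so both vanish on queries that do not fit $z$. On this support,
\[
\chi(w_t=z_t)=1-\sum_{v\in\Sigma}\chi(w_t=v).
\]
Hence the indicator of a fitting query coincides there with a linear combination of indicators of members of $\B$. Therefore $\sigma(A)=P_X(A)$ on the whole family.

Set $\alpha_w\equiv n4^n\sigma(\{w\})/[K\lambda_k([w])]$, with $0/0\equiv0$. Each $\sigma_B$ has at most $2^n$ atoms, and each atom $w$ satisfies $[w]\supset B$. So (\ref{eq:ratio}) shows that $\alpha$ is well defined and that
\[
\|\alpha\|_2\le|\B|\,2^{n/2}\,\frac{n4^n}{K}\,n^{2h}2^{rn}\le n^{2h+1}2^{-n/4}.
\]
Finally, $\langle u_A,\alpha\rangle=\sigma(A)/K$, as required.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:conv}}

We realize the null runs for all $k$ on one probability space with a common tree $X$. Let $\Omega$ be randomness, independent of $X$, that generates $\xi$ and the continuations of $X_{\le k}$ for every $k$. The null run for level $k$ and a fixed codeword $\mm$ is a function of $(X_{\le k},\Omega)$.

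Let $E_k(\mm)$ be the event that this run contains a hit and that all nodes of levels $j<k$ are regular. It is determined by $(X_{\le k+1},\Omega)$. There are only $h$ levels, so the true run succeeds with probability $1-o(1)$ for each of them. By Lemma \ref{lem:mask},
\begin{equation}
\Pr\Big(\bigcap_{k<h}E_k(M)\Big)\to1.
\label{eq:allhit}
\end{equation}

On the other hand, for a fixed $\mm$,
\begin{equation}
\Pr(E_k(\mm)\mid X_{\le k},\Omega)\le2T(2n^2)^h\,2^{-(t_k-\e-a_k)n}.
\label{eq:onehit}
\end{equation}
This is trivial if $t_k-\e<a_k$. Otherwise, the conditioning fixes the queries. By Lemma \ref{lem:tree}, each proper part with at least $(t_k-\e)n$ pins meets at most $(2n^2)^h$ nodes of level $k$. Each of these nodes has at most $2\cdot2^{a_kn}$ children, and each child meets the cube with probability at most $2^{-(t_k-\e)n}$. This proves (\ref{eq:onehit}).

Multiply (\ref{eq:onehit}) over $k$ by successive conditioning, and sum over $\mm$. Comparison with (\ref{eq:allhit}) gives
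\[
\liminf_{n\to\infty}\frac1n\log_2|\M^{(n)}|\ge\sum_{k<h}(t_k-a_k)-2h\e.
\]
By (\ref{eq:area}), the right side exceeds $R'$ when $\e$ is small.
\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

From here on logarithms have base $q$, so the target rates are $\Phi_1(R_i)$. Fix an integer $L\ge2$ and $\e\in(0,1/2)$. Let $b\equiv\lceil\log n\rceil$.

\emph{Shared randomness.} All the following choices are independent. Encoder $i$ has a uniform permutation $\pi_i$ of the positions, and we list the symbols of $W_i$ in this order. It also has an offset $\kappa_i$, uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Put
\[
n_{i,l}\equiv\kappa_i+\lfloor nl/L\rfloor\quad(0\le l<L),\qquad n_{i,L}\equiv n.
\]
\emph{Layer} $l$ consists of the symbols numbered $n_{i,l}+1,\dots,n_{i,l+1}$. Each layer is cut into \emph{blocks} of length $b$. The first $\kappa_i$ symbols, and the fewer than $b$ symbols left over in each layer, are called \emph{raw}. Each block $B$ has a uniformly random function $f_B:\W^b\to\W^{2b}$ and a uniformly random word $c_B\in\W^{2b}$.

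\emph{Generator.} Encoder $i$ generates $W_i$ in order. A raw symbol is drawn from its conditional distribution given $X_i$ and the earlier symbols.

Suppose that $k$ symbols have been generated and block $B$ comes next. Let $P_B$ be the conditional distribution of the block. Let $\beta_k$ be the average entropy of the conditional marginals of the $n-k$ remaining symbols. Put $r_B\equiv\lfloor b(\beta_k-\e)\rfloor^+$, and let $\nu$ be the distribution under $P_B$ of the first $r_B$ symbols of $f_B$.

The encoder uses a maximal coupling of the uniform distribution with $\nu$ to turn the first $r_B$ symbols of $c_B$ into a word $c'\sim\nu$. It draws the block $W_B$ from $P_B$, conditioned on $f_B(W_B)$ beginning with $c'$. This is the generator of \cite{M14}, applied to a block short enough to enumerate. If $c'$ is not a prefix of $c_B$, the encoder then resets $r_B$ to $0$. In all cases the first $r_B$ symbols of $f_B(W_B)$ and $c_B$ agree.

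Along the way it records $\gamma_{i,l}\equiv\beta_{n_{i,l}}$ for $l<L$. We put $\gamma_{i,L}\equiv0$.

\emph{Codeword.} The encoder next chooses \emph{levels} $\rho_{i,l}\in[0,1]$ for $0\le l<L$, by a rule given in Section \ref{sec:ach}. Let $s_{i,l}\equiv\lceil b(\rho_{i,l}+2\e)\rceil$. It sends:
\begin{itemize}
\item the raw symbols and all the integers $s_{i,l}$ and $r_B$;
\item for each block $B$ of layer $l$, the symbols of $f_B(W_B)$ numbered $r_B+1,\dots,s_{i,l}$, if any;
\item for each layer, its syndrome under a Reed--Solomon code that corrects a fraction $\e$ of wrong blocks.
\end{itemize}
In the last item a block is one element of the field of size $2^{\lceil b\ell\rceil}\ge n$. The syndromes have total length $(2\e+o(1))n$.

\emph{Decoder.} A \emph{state} of decoder $j$ is a vector $\tau\in\{0,\dots,L\}^{\I_j}$. In this state it knows the first $n_{i,\tau_i}$ symbols of each $W_i$. It starts at the zero state and aims at $\LL\equiv(L,\dots,L)$. Let $\one_i$ be the $i$-th unit vector.

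Let $\beta_i(\tau)$ be the average entropy of the marginals of the remaining symbols of $W_i$, given $Y_j$ and the known symbols. Put $\beta_i(\tau)\equiv0$ if $\tau_i=L$. The dependence on $j$ is suppressed.

The decoder picks an $i$ with $\tau_i<L$ and $s_{i,\tau_i}\ge b(\beta_i(\tau)+\e)$, and fails if there is none. For every block of layer $\tau_i$ it knows the first $s_{i,\tau_i}$ hash symbols. Among the words with this hash prefix, it selects one that maximizes the product of the current marginals. It corrects the layer with the syndrome and moves to $\tau+\one_i$.

Since $q^b\le qn$, all tables and computations are of polynomial size. An encoder makes $O(n^2)$ oracle calls and a decoder makes $O(n)$. In the analysis, $\beta_i(\tau)$ is always evaluated on the true words.

\begin{thm}
\label{thm:code}
For any rule of choosing the levels, the following hold.
\begin{enumerate}
\item The triple $(W_\I,X_\I,Y_\J)$ has exactly the prescribed distribution. It is independent of the permutations, offsets and hash functions.
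\item The length $\Lambda_i$ of the $i$-th codeword satisfies
\begin{equation}
\frac{\Lambda_i}n\lesssim\frac1L\sum_{l=0}^{L-1}(\rho_{i,l}-\gamma_{i,l+1})^++6\e.
\label{eq:length}
\end{equation}
\item Outside an event of probability $o(1)$, all decoders recover their words if, for every $j$ and every $\tau\ne\LL$,
\begin{equation}
\beta_i(\tau)\le\rho_{i,\tau_i}+\e\quad\text{for some $i\in\I_j$ with $\tau_i<L$}.
\label{eq:tunnel}
\end{equation}
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{thm:code}}
\label{sec:pcode}

We use Lemma \ref{lem:exp} of Appendix \ref{app:exp} and its numbers $\delta_k$, which satisfy $\sum_k\delta_k\le1$. We always take $V=W_i$ and condition on $\kappa_i$. For the encoder, $\Theta=X_i$. For a decoder in state $\tau$, the variable $\Theta$ consists of $Y_j$ and the permutations, offsets and known symbols of the other encoders. In both cases $\kappa_i$ is independent of $(V,\Theta,\pi_i)$, so
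\begin{equation}
\EE_{\kappa_i}[\delta_{n_{i,l}}]\le n^{-1/2}\qquad(l<L).
\label{eq:offset}
\end{equation}

\emph{Part 1.} Condition on the sources, side information, permutations, offsets, hash functions, and everything generated so far. The word $c_B$ is still uniform. Hence $c'\sim\nu$ and $W_B\sim P_B$. The claim follows from the chain rule.

\emph{Part 2.} For a block $B$ occupying the places $k+1,\dots,k+b$, put $\Delta_B\equiv\delta_k+\dots+\delta_{k+b-1}$. All but $O(\sqrt n)$ blocks have $\Delta_B\le n^{-1/2}$ and $k+b\le n-\sqrt n$. The estimates below are uniform over such blocks.

For $k\le u<k+b$, Lemma \ref{lem:exp}(b) gives
\[
\EE|\beta_u-\beta_k|=\EE[\beta_k-\beta_u]+2\,\EE(\beta_u-\beta_k)^+\le\Delta_B+o(1).
\]
Together with Lemma \ref{lem:exp}(c), this shows that $-b^{-1}\log P_B(W_B)-\beta_k\to0$ in probability. So the words with $P_B(w)>q^{-b(\beta_k-\e/2)}$ have expected total mass $o(1)$.

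To the other words we apply the leftover hash lemma \cite{IZ89}, in the following form. Let a measure of mass at most $1$, with atoms at most $p$, be mapped by a random function to $N$ values. Then its expected $L^1$ distance from the uniform measure of the same mass is at most $\sqrt{Np}$.

The function $f_B$ is independent of $(P_B,\beta_k)$. So the coupling fails with probability at most $o(1)+q^{-\e b/4}$. If $B$ lies in layer $l$, Lemma \ref{lem:exp}(b) also gives $\gamma_{i,l+1}\lesssim\beta_k$. Hence $r_B\ge b(\gamma_{i,l+1}-2\e)$ with probability $1-o(1)$.

By Markov's inequality, the fraction of exceptional blocks tends to zero in probability. Each of them costs at most $2b$ hash symbols. Every other block costs at most $b(\rho_{i,l}-\gamma_{i,l+1})^++4\e b+1$. The integers and raw symbols cost $o(n)$ in total. Adding the syndromes gives (\ref{eq:length}).

\emph{Part 3.} Fix $(j,\tau,i)$ with $\tau_i<L$. Call a block $B$ of layer $\tau_i$ \emph{bad} if some other word has product probability at least that of $W_B$ and shares its first $\lceil b(\beta_i(\tau)+\e)\rceil$ hash symbols.

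By Lemma \ref{lem:exp}(a) and (\ref{eq:offset}), the product probability of $W_B$ is at least $q^{-b(\beta_i(\tau)+\e/2)}$ with probability $1-o(1)$. In that case there are at most $q^{b(\beta_i(\tau)+\e/2)}$ competitors. By Part 1, they are independent of $f_B$. So a block is bad with probability at most $o(1)+q^{-\e b/2}$.

The number of triples $(j,\tau,i)$ is bounded. With probability $1-o(1)$, the fraction of bad blocks is therefore less than $\e$ for all of them. On this event every move of every decoder is correct, by induction. Condition (\ref{eq:tunnel}) ensures that a move is always available.
\hfill\IEEEQED

\section{Proof of Theorems \ref{thm:ach} and \ref{thm:conc}}
\label{sec:ach}

It remains to choose levels for which (\ref{eq:tunnel}) holds with probability $1-o(1)$, and to bound (\ref{eq:length}). An encoder whose codeword exceeds this bound by more than $\e n$ declares an error, which gives a fixed-length code. The distortion conditions then follow from Theorem \ref{thm:code}.

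For a decoder $j$, let $J(\tau)$ be $-1/n$ times the logarithm of the probability, given $Y_j$, of the symbols known in state $\tau$.

\begin{lem}
\label{lem:facts}
For $l\le l'$ and $\tau\le\tau'$,
\begin{gather}
\gamma_{i,l'}\lesssim\gamma_{i,l},\qquad\beta_i(\tau')\lesssim\beta_i(\tau),\qquad\gamma_{i,\tau_i}\lesssim\beta_i(\tau),
\label{eq:mono}\\
\beta_i(\tau+\one_i)/L\lesssim J(\tau+\one_i)-J(\tau)\qquad(\tau_i<L),
\label{eq:step}\\
\uH(\WW_i|\XX_i)\lesssim\frac1L+\frac1L\sum_{l=1}^L\gamma_{i,l}.
\label{eq:enc}
\end{gather}
\end{lem}
\begin{IEEEproof}
The relations (\ref{eq:mono}) follow from Lemma \ref{lem:exp}(b) and (\ref{eq:offset}). For the third we take $\Theta'=(\Theta,X_i)$. By (\ref{eq:markov}), the distribution of $W_i$ given $\Theta'$ is its distribution given $X_i$.

By Lemma \ref{lem:exp}(c), the normalized self-information of layer $l$ differs from $n^{-1}\sum_k\beta_k$ by a term that vanishes in probability. Here the sum runs over $n_{i,l}\le k<n_{i,l+1}$. If $l+1<L$, the average of $\EE(\beta_{n_{i,l+1}}-\beta_k)^+$ over these $k$ tends to zero, by Lemma \ref{lem:exp}(b) and $\sum_k\delta_k\le1$. This gives (\ref{eq:step}), which is trivial when $l+1=L$.

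Likewise the average of $\EE(\beta_k-\beta_{n_{i,l}})^+$ tends to zero by (\ref{eq:offset}). The first $\kappa_i$ symbols have expected self-information at most $\sqrt n$. So $-n^{-1}\log\mu_{W_i|X_i}(W_i|X_i)\lesssim L^{-1}\sum_{l<L}\gamma_{i,l}$. Since $\gamma_{i,0}\le1$, we obtain (\ref{eq:enc}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:ach}}

Put $R_i'\equiv R_i+2/L$ and $g_{i,l}\equiv\min_{u\le l}\gamma_{i,u}$. By (\ref{eq:mono}), $g_{i,l}\le\gamma_{i,l}\lesssim g_{i,l}$. For $0\le l\le L$ the encoder computes the water level
\begin{equation}
\rho_{i,l}\equiv\max\Big\{y\in[0,1]:\frac1L\sum_{u=1}^l(y-g_{i,u})^+\le R_i'\Big\}.
\label{eq:level}
\end{equation}
This uses only its own oracle and its own rate.

Suppose that (\ref{eq:tunnel}) fails at $(j,\tau)$, and let $\A\equiv\{i:\tau_i<L\}$. For $i\in\A$ we have $\rho_{i,\tau_i}<\beta_i(\tau)\le1$. So the constraint in (\ref{eq:level}) holds with equality at $l=\tau_i$.

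Let $\sigma$ be the state equal to $0$ on $\A$ and to $L$ elsewhere. Fix an increasing path from $\sigma$ through $\tau$ to $\LL$. Consider the step that raises coordinate $i$ to the value $u$. By (\ref{eq:mono}) and (\ref{eq:step}), its increment of $J$ is $\gtrsim g_{i,u}/L$. If $u\le\tau_i$, the step ends at a state $\le\tau$. Its increment is then also $\gtrsim\beta_i(\tau)/L$, which exceeds $\rho_{i,\tau_i}/L$.

We sum over the path and use (\ref{eq:enc}). On the event of failure, up to terms that vanish in probability,
\begin{align*}
J(\LL)-J(\sigma)
&\ge\sum_{i\in\A}\Big[\frac1L\sum_{u=1}^Lg_{i,u}+\frac1L\sum_{u=1}^{\tau_i}(\rho_{i,\tau_i}-g_{i,u})^+\Big]\\
&\ge\sum_{i\in\A}\Big[\uH(\WW_i|\XX_i)+R_i+\frac1L\Big].
\end{align*}
But the state $\sigma$ contains all of $W_{\I_j\setminus\A}$, so
\[
J(\LL)-J(\sigma)\le-\frac1n\log\mu(W_\A|W_{\I_j\setminus\A},Y_j)\lesssim\oH(\WW_\A|\WW_{\I_j\setminus\A},\YY_j).
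\]
By (\ref{eq:IT}), the two bounds conflict by at least $1/L$. Failure therefore has probability $o(1)$.

For the rate, note that $\rho_{i,l}\ge g_{i,l}$. The step functions $g(x)\equiv g_{i,\lceil Lx\rceil}$ and $\rho(x)\equiv\rho_{i,\lceil Lx\rceil}$ are non-increasing and satisfy (\ref{eq:budget}) with budget $R_i'$. By Lemma \ref{lem:var},
\[
\frac1L\sum_{l=0}^{L-1}(\rho_{i,l}-\gamma_{i,l+1})^+\le\frac1L+\frac1L\sum_{l=1}^L(\rho_{i,l}-g_{i,l})\le\frac1L+\Phi_1(R_i+2/L).
\]
Insert this in (\ref{eq:length}), and let $L\to\infty$ and $\e\to0$.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:conc}}

Let $G(\tau)$ be the expectation of $J(\tau)$ given the permutations and offsets. By (\ref{eq:conc}), $J(\tau)-G(\tau)\to0$ in probability. For large $n$, each unit step increases $G$ by an amount in $[0,2/L]$. Condition (\ref{eq:conc}) also gives
\[
\frac1nH(W_\A|W_{\I\setminus\A},Y)\le\oH(\WW_\A|\WW_{\I\setminus\A},\YY)+o(1).
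\]
By (\ref{eq:IT}), Lemma \ref{lem:chain} of Appendix \ref{app:chain} thus applies for large $n$, with $C_i\equiv R_i+\uH(\WW_i|\XX_i)+1/L$. It yields a path from $0$ to $\LL$. Let $\tau^{i,l}$ be the first state of the path whose $i$-th coordinate is $l\ge1$. Let $\Delta_{i,l}$ be the increment of $G$ on the step into that state. Then
\[
\sum_{l=1}^L\Delta_{i,l}\le C_i+2|\I|/L.
\]

Take $\rho_{i,0}\equiv1$ and $\rho_{i,l}\equiv\min\{1,L\Delta_{i,l}\}$. Lemma \ref{lem:facts} gives
\begin{equation}
\gamma_{i,l+1}\lesssim\beta_i(\tau^{i,l})\lesssim\rho_{i,l}\qquad(1\le l<L).
\label{eq:path}
\end{equation}
Let $\tau\ne\LL$. The first step of the path that leaves the set of states $\le\tau$ raises some coordinate $i$ from $\tau_i$. Either $\tau_i=0$ or $\tau^{i,\tau_i}\le\tau$. In both cases $\beta_i(\tau)\lesssim\rho_{i,\tau_i}$. So (\ref{eq:tunnel}) holds with probability $1-o(1)$.

By (\ref{eq:path}), the positive parts in (\ref{eq:length}) may be dropped. With (\ref{eq:enc}) we obtain
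\[
\Lambda_i/n\lesssim R_i+(2|\I|+3)/L+6\e.
\]
Finally, fix good permutations and offsets by averaging, and store them in the table together with the integers $s_{i,l}$. Let $L\to\infty$ and $\e\to0$.
\hfill\IEEEQED

\appendices

\section{The Variational Formula}
\label{app:var}

\begin{lem}
\label{lem:var}
Let $R\ge0$, which we call the budget. Consider the pairs of non-increasing functions $0\le g\le\rho\le1$ on $[0,1]$ such that
\begin{equation}
\int_0^x(\rho(x)-g(x'))^+dx'\le R\qquad(0\le x\le1).
\label{eq:budget}
\end{equation}
The maximum of $\int_0^1(\rho-g)$ over these pairs is attained and equals $\Phi_1(R)$.
\end{lem}
\begin{IEEEproof}
Fix $u\ge0$ and put $v(s)\equiv m(s)/m(u)$. We first show that, for each $x$,
\begin{equation}
\rho(x)-g(x)\le\frac1{m(u)}+\int_0^u\chi(v(s)\le\rho(x))\,(v(s)-g(x))^+ds.
\label{eq:row}
\end{equation}
This is clear if $\rho(x)<v(0)=1/m(u)$. Otherwise $\rho(x)=v(s_0)$ for some $s_0\in[0,u]$, and (\ref{eq:renewal}) gives
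\[
\rho(x)-g(x)=\frac1{m(u)}+\int_{s_0-1}^{s_0}(v(s)-g(x))\,ds.
\]
This implies (\ref{eq:row}), because $v(s)=0$ for $s<0$.

Now integrate (\ref{eq:row}) over $x$. For fixed $s$, the set $\{x:\rho(x)\ge v(s)\}$ is an initial interval. By (\ref{eq:budget}), the integral of $(v(s)-g)^+$ over it is at most $R$. Hence $\int(\rho-g)\le1/m(u)+uR$ for every $u$, which is the upper bound.

To attain it, fix $u$ again. Write each $x\in[v(0),1]$ as $x=v(u-s)$ with $s\in[0,u]$, and take $s=u$ for $x<v(0)$. Put
\[
\rho(x)\equiv v(s),\qquad g(x)\equiv v(s-1).
\]
Then (\ref{eq:row}) is an equality for every $x$. Let
\[
F(s)\equiv\int_0^{v(u-s)}(v(s)-g(x))^+dx\qquad(0\le s\le u).
\]
This function is Lipschitz. Up to endpoints, its integrand is positive exactly when $x>v(u-s-1)$. By (\ref{eq:renewal}), $v'(s)=v(s)-v(s-1)$ for almost every $s>0$. So, almost everywhere,
\[
F'(s)=v'(s)\,[v(u-s)-v(u-s-1)]-v'(u-s)\,[v(s)-v(s-1)]=0.
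\]
Thus $F$ is constant, with value
\[
R(u)\equiv F(u)=\frac{m(u)-m(u-1)}{m(u)^2}.
\]
The pair therefore has budget $R(u)$, and $\int(\rho-g)=1/m(u)+uR(u)\ge\Phi_1(R(u))$.

On $[0,1)$ we have $R(u)=e^{-u}$, which covers $(1/e,1]$. On $[1,\infty)$ the function $R(u)$ is continuous, starts at $(e-1)/e^2$, and tends to $0$.

For $(e-1)/e^2\le R\le1/e$, take $\rho(x)=\min\{1,1/(ex)\}$ and $g(x)=(1-eR)\chi(x<1/e)$. This pair has budget $R$ and integral $R+1/e=R+1/m(1)$. For $R\ge1$ take $g=0$ and $\rho=1$. For $R=0$ take $g=\rho=0$.
\end{IEEEproof}

\section{Revealing Symbols in Random Order}
\label{app:exp}

Let $V\in\W^n$ and $\Theta$ be random variables, and let $\pi$ be an independent uniform permutation. Write $V_t$ for the symbol at position $\pi(t)$. Let $\F_k$ be the $\sigma$-field generated by $(\Theta,\pi,V_1,\dots,V_k)$.

For $t>k$, let $p_{k,t}$ be the conditional distribution of $V_t$ given $\F_k$. Let $\eta_{k,t}\in[0,1]$ be its entropy, and let $\iota_{k,t}\equiv-\log p_{k,t}(V_t)$. Put
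\[
\beta_k\equiv\frac1{n-k}\sum_{t>k}\eta_{k,t},\qquad\delta_k\equiv I(V_{k+1};V_{k+2}|\F_k),\qquad\delta_{n-1}\equiv0.
\]
By symmetry, $\EE\beta_k=H(V_t|\F_k)$ for every $t>k$. So $\delta_k=\EE\beta_k-\EE\beta_{k+1}$ for $k\le n-2$, and $\sum_k\delta_k\le1$. This is the pinning lemma \cite{M08,RT12}.

\begin{lem}
\label{lem:exp}
There are a constant $C$ and a bounded function $\omega(\delta,N)$, depending only on $q$, such that $\omega(\delta,N)\to0$ as $\delta\to0$ and $N\to\infty$, and the following hold.
\begin{enumerate}
\item[(a)] For each fixed non-empty $S\subset\{k+1,\dots,n\}$,
\[
\EE\Big|\frac1{|S|}\sum_{t\in S}\iota_{k,t}-\beta_k\Big|\le\omega(\delta_k,|S|).
\]
\item[(b)] Let $\Theta$ be a function of $\Theta'$, where $(V,\Theta')$ is independent of $\pi$. Define $\beta'_k$ and $\F'_k$ from $\Theta'$. For $k\le k'<n$,
\[
\EE(\beta'_{k'}-\beta_k)^+\le\omega(\delta_k,n-k').
\]
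\item[(c)] For $k<k'\le n$,
\[
\EE\Big|\sum_{u=k}^{k'-1}(\iota_{u,u+1}-\beta_u)\Big|\le C\sqrt{k'-k}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) We have $\Pr(\iota_{k,t}>x\mid\F_k)\le q^{1-x}$. So truncating $\iota_{k,t}$ at $x\ge0$ changes it by at most $2q^{1-x}$ in mean. By symmetry and Pinsker's inequality, the conditional covariance of two distinct truncated terms has expected absolute value at most $x^2\sqrt{\delta_k\ln q}$.

The conditional mean of $\iota_{k,t}$ is $\eta_{k,t}$. Given $\Theta$ and the first $k$ positions and symbols, the numbers $\eta_{k,t}$ are a uniformly random arrangement of fixed numbers in $[0,1]$ with mean $\beta_k$. Their average over $S$ thus has conditional variance at most $1/|S|$. We may therefore take
\[
\omega(\delta,N)\equiv N^{-1/2}+\inf_{x\ge0}\Big[4q^{1-x}+x\big(N^{-1}+\sqrt{\delta\ln q}\big)^{1/2}\Big].
\]

(b) The distribution $p_{k,t}$ is $\F'_{k'}$-measurable. Entropy is at most cross-entropy, so
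\[
\beta'_{k'}\le\EE\Big[\frac1{n-k'}\sum_{t>k'}\iota_{k,t}\;\Big|\;\F'_{k'}\Big].
\]
Subtract $\beta_k$, which is also $\F'_{k'}$-measurable, and apply (a).

(c) Reveal the positions and their symbols one at a time, starting from $\Theta$. The terms $\iota_{u,u+1}-\beta_u$ are then martingale differences. By the tail bound in (a), their second moments are bounded.
\end{IEEEproof}

\section{Adaptive Queries to a Gaussian Vector}
\label{app:gauss}

\begin{lem}
\label{lem:gauss}
Let $\xi$ be a standard normal vector. Suppose that each \emph{allowed} query $A$ has a vector $u_A$ and a number $s_A$. Assume that for every family of at most $T$ allowed queries there is an $\alpha$ with $\|\alpha\|_2\le\eta$ and $\langle u_A,\alpha\rangle=s_A$ on that family.

A deterministic algorithm makes at most $T$ adaptive queries. In one experiment the answers to allowed queries are $\langle u_A,\xi\rangle$. In another they are $\langle u_A,\xi\rangle+s_A$. Then the probabilities of issuing a query that is not allowed differ by at most $\eta/2$.
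\end{lem}
\begin{IEEEproof}
Stop the algorithm when it issues such a query. Apply the Gram--Schmidt procedure to the vectors $u_A$ in the order of the queries.

If $u_A$ is a linear combination of earlier vectors, the existence of $\alpha$ shows that $s_A$ obeys the same relation. The answer is then the same function of the earlier answers in both experiments.

Otherwise let $v$ be the new unit vector. Given the past, a common invertible affine map turns the answer into $\langle v,\xi\rangle$ in the first experiment and $\langle v,\xi\rangle+\langle v,\alpha\rangle$ in the second. Here $\langle v,\xi\rangle$ is conditionally standard normal. The number $\langle v,\alpha\rangle$ is the same for every $\alpha$ that is valid for the queries so far.

Along any run, take an $\alpha$ valid for the whole run. Then $\sum_v\langle v,\alpha\rangle^2\le\eta^2$. By the chain rule, the divergence between the two transcripts is at most $\eta^2/2$ nats. Pinsker's inequality completes the proof.
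\end{IEEEproof}

\section{Monotone Chains}
\label{app:chain}

The following is a discrete form of the monotone chain idea of \cite{A12}.

\begin{lem}
\label{lem:chain}
Let $G$ be a function on the integer grid between $\sigma$ and $\LL$, with coordinates indexed by $\I$. Suppose that each unit step increases $G$ by an amount in $[0,\Delta]$. Let $\sigma^\A$ equal $\sigma$ on $\A$ and $L$ elsewhere. Assume that
\[
\sum_{i\in\A}C_i\ge G(\LL)-G(\sigma^\A)\qquad(\A\subset\I).
\]
Then there is an increasing path from $\sigma$ to $\LL$ on which, for each $i$, the increments in direction $i$ total at most $C_i+(|\I|-1)\Delta$.
\end{lem}
\begin{IEEEproof}
We use induction on $|\I|$. The case $|\I|=1$ is immediate. Otherwise raise the first coordinate of $\sigma$ step by step, and subtract each increment from $C_1$. The slack in the inequality for $\A$ does not change if $1\notin\A$ or $\A=\I$. Every other slack falls by at most $\Delta$ per step.

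If $\sigma_1$ reaches $L$ with no negative slack, then the remaining $C_1$ is nonnegative, and induction handles the other coordinates.

If not, stop just before a slack becomes negative. Some non-empty proper subset $\A$ now has slack less than $\Delta$. For $\C\subset\I\setminus\A$, subtracting its inequality from that of $\A\cup\C$ gives
\[
\sum_{i\in\C}C_i\ge G(\sigma^\A)-G(\sigma^{\A\cup\C})-\Delta.
\]
Induction with the numbers $C_i+\Delta$ gives a path from $\sigma$ to $\sigma^\A$. The inequalities for the subsets of $\A$ then give, again by induction, a path from $\sigma^\A$ to $\LL$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{M24} J.~Muramatsu, ``Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators,'' arXiv preprint, Oct.\ 2024.
\bibitem{M14} J.~Muramatsu, ``Channel coding and lossy source coding using a generator of constrained random numbers,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~60, no.~5, 2014.
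\bibitem{MM18} J.~Muramatsu and S.~Miyake, ``Multi-terminal codes using constrained-random-number generators,'' arXiv:1801.02875.
\bibitem{WZ76} A.~D.~Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~22, no.~1, 1976.
\bibitem{HAN} T.~S.~Han, {\it Information-Spectrum Methods in Information Theory}, Springer, 2003.
\bibitem{IM02} K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion function with side information,'' {\it IEICE Trans.\ Fundamentals}, vol.~E85-A, no.~6, 2002.
\bibitem{MU12} T.~Matsuta and T.~Uyematsu, ``A general formula of rate-distortion functions for source coding with side information at many decoders,'' {\it Proc.\ ISIT}, 2012.
\bibitem{KU10} S.~B.~Korada and R.~L.~Urbanke, ``Polar codes are optimal for lossy source coding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~56, no.~4, 2010.
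\bibitem{ST19} E.~\c{S}a\c{s}o\u{g}lu and I.~Tal, ``Polar coding for processes with memory,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~65, no.~4, 2019.
\bibitem{BZ19} B.~Bauwens and M.~Zimand, ``Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time,'' arXiv:1911.04268.
\bibitem{W04} H.~Wee, ``On pseudoentropy versus compressibility,'' {\it Proc.\ CCC}, 2004.
\bibitem{Y14} K.~Yasunaga, ``Correction of samplable additive errors,'' {\it Proc.\ ISIT}, 2014.
\bibitem{SPS07} J.~B.~Soriaga, H.~D.~Pfister, and P.~H.~Siegel, ``Determining and approaching achievable rates of binary intersymbol interference channels using multistage decoding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~53, no.~4, 2007.
\bibitem{F66} G.~D.~Forney, Jr., {\it Concatenated Codes}, MIT Press, 1966.
\bibitem{A12} E.~Ar{\i}kan, ``Polar coding for the Slepian-Wolf problem based on monotone chain rules,'' {\it Proc.\ ISIT}, 2012.
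\bibitem{HPH19} M.~Havasi, R.~Peharz, and J.~M.~Hern\'andez-Lobato, ``Minimal random code learning: Getting bits back from compressed model parameters,'' {\it Proc.\ ICLR}, 2019.
\bibitem{M08} A.~Montanari, ``Estimating random variables from random sparse observations,'' {\it European Trans.\ Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RT12} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' {\it Proc.\ SODA}, 2012.
\bibitem{AGR24} N.~Anari, R.~Gao, and A.~Rubinstein, ``Parallel sampling via counting,'' {\it Proc.\ STOC}, 2024.
\bibitem{LZ25} H.~Lavenant and G.~Zanella, ``Error bounds and optimal schedules for masked diffusions with factorized approximations,'' arXiv:2510.25544.
\bibitem{CCL25} S.~Chen, K.~Cong, and J.~Li, ``Optimal inference schedules for masked diffusion models,'' arXiv preprint, 2025.
\bibitem{D85} B.~Derrida, ``A generalization of the random energy model which includes correlations between energies,'' {\it J.\ Physique Lett.}, vol.~46, 1985.
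\bibitem{CW26} S.~Chen and L.~Wang, ``Parallelism, critical windows, and separations among diffusion language models,'' arXiv:2609.20539.
\end{thebibliography}
\end{document}
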